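# Top-k Mixtures of Experts Transition to Linearity, but Not with the Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse mixture of experts is a discontinuous function of its weights, and backpropagation ignores the discontinuities. Does the theory of wide networks survive them? We answer this question for deep residual networks with many experts, hard top-$k$ routing and trained routers, by treating each layer as an assembly of weak sub-models. On a stream of distinct inputs, a network of polynomial width evolves as a linear model. Its kernel differs from the neural tangent kernel by an explicit term, produced by experts that enter and leave the selected set. If the gate vanishes at the selection threshold, this term is zero and stochastic gradient descent (SGD) provably learns. Otherwise, under a non-degeneracy condition that we verify for sigmoid gates and tanh experts at every depth, the kernel is indefinite. There is then a polynomial target on which the loss of the wide network grows exponentially at every step size. We also show that when an input is repeated, no kernel describes training in general.

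## 1 Introduction

Many of the largest neural networks are sparse mixtures of experts (MoE). In each layer a router scores $m$ experts, and only the best $k$ are evaluated. The output jumps whenever the selected set changes. Shazeer et al. (2017) called these discontinuities "theoretically scary" and trained through them by treating the selected set as constant. This remains standard practice, although several methods try to estimate the omitted term (Liu et al., 2023; Zhao et al., 2026).

Wide continuous networks are well understood. Gradient steps $\theta_{t+1}=\theta_t+c_t\nabla f(\theta_t;x_t)$ give

$$f(\theta_t;x)\approx f(\theta_1;x)+\sum_{s<t}c_s\,\Theta(x_s,x),\tag{1}$$

where $\Theta$ is the neural tangent kernel, or NTK (Jacot et al., 2018; Lee et al., 2019; Yang & Littwin, 2021). Learning guarantees follow because $\Theta$ is positive semidefinite. These analyses rely on continuity. To our knowledge, it has been open whether Eq. (1) holds for deep networks with trained top-$k$ routers. If it does, with which kernel? Can the omitted term prevent learning?

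Our starting point is the explanation of linearity given by Liu, Zhu & Belkin (2022). They view each layer as an assembly of many weak, essentially independent sub-models, and show by induction over layers that assembling produces linearity. Their sub-models are smooth. We find that assembling also linearizes jumps. One gradient step swaps about $\sqrt m$ experts, each worth about $1/\sqrt m$ of the output, and the jumps add up to a linear response of order one.

Section 2 proves this for independent experts. Section 3 proves Eq. (1) for deep networks on separated inputs, with a kernel that includes this *swap term* (Theorem 2). Section 4 draws three consequences:

- SGD learns if the gate vanishes at the selection threshold (Theorem 3).
- For other non-degenerate gates, SGD fails on some targets (Theorem 4).
- The restriction to distinct inputs cannot be removed (Theorem 5).

The closest earlier work falls into three groups.

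**Theory of MoE training.** Chen et al. (2022) and Kawata et al. (2025) analyze one MoE layer on clustered data. Jiang et al. (2026) derive a many-expert limit in a different scaling by dynamical mean-field calculations. Rastegar (2026) studies the soft-to-hard limit of the population loss. Our result is a finite-width theorem for any fixed depth and arbitrary separated inputs, with no routing noise.

**Surrogate gradients.** The swap term resembles the kernel of Eilers et al. (2024), which pairs a delta function with a surrogate derivative. They prove their training theorem for smooth activations and support its extension to jumps by experiments.

**Smoothed routing.** Injected noise makes top-$k$ selection differentiable in expectation (Berthet et al., 2020). Here the number of experts does the smoothing, in a single deterministic run. Wang et al. (2025) proposed ReLU routing in order to make the output continuous, and Theorem 3 rests on the same idea.

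**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for entrywise norms, and $\varphi$ for the standard normal density. Products and indicators of vectors are entrywise. We fix $p\in(0,1)$, assume that $k=pm$ is an integer, and let $\tau$ be the upper $p$-quantile of $\mathcal N(0,1)$.

## 2 Assembling Independent Experts

**Ingredients: scores and outputs.** For scores $z\in\mathbb R^m$, let $\chi(z)\in\{0,1\}^m$ mark the $k$ largest entries, with ties broken by index. The *cut* of $z$ is its $(k+1)$-th largest entry. In this section expert $i$ has a fixed output $o_i$.

**Assembly model.** Consider $z\mapsto m^{-1/2}\langle o,\chi(z)\rangle$. Its gradient vanishes almost everywhere, yet it responds linearly to a shift of the scores. Let $\mathrm{Cov}(o,d)$ denote the empirical covariance of the entries of two vectors.

**Theorem 1.** *Let $u\sim\mathcal N(0,I_m)$, fix $o,d\in[-M,M]^m$ with $M\ge1$, and put $z=u+m^{-1/2}d$. There is $C=C(p)$ such that, if $\zeta\ge\log m$ and $K:=CM^3\zeta\le m^{1/4}$, then with probability at least $1-e^{-\zeta}$:*

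*(a) the cuts of $u$ and $z$ are within $Km^{-1/2}$ of $\tau$;*

*(b) every subinterval of $[\tau-1,\tau+1]$ of length $w$ contains at most $K(mw+1)$ entries of $u$ or $z$;*

*(c) the selection responds linearly:*

$$\left|m^{-1/2}\langle o,\chi(z)-\chi(u)\rangle-\varphi(\tau)\,\mathrm{Cov}(o,d)\right|\le Km^{-1/4}.$$

*Proof.* The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality puts the cut of $u$ within $C\sqrt{\zeta/m}$ of $\tau$. The two cuts differ by at most $M/\sqrt m$, which gives (a). For (b), divide the interval into cells of length $1/m$. By Chernoff's bound, every cell contains at most $C\zeta$ entries.

Centering $d$ changes neither $\chi(z)$ nor the covariance, so for (c) we assume $\sum_i d_i=0$ and $|d_i|\le2M$. Put

$$S_o(\vartheta)=\sum_i o_i\big(1\{z_i>\vartheta\}-1\{u_i>\vartheta\}\big).$$

The terms are independent and bounded by $M$. The variance is at most $CM^3\sqrt m$, and the mean is within $CM^3$ of $\sqrt m\,\varphi(\vartheta)\mathrm{Cov}(o,d)$. Bernstein's inequality gives

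$$\left|S_o(\vartheta)-\sqrt m\,\varphi(\vartheta)\mathrm{Cov}(o,d)\right|\le CM^3\zeta m^{1/4}$$

at all cell endpoints. The cell counts extend this bound to all $|\vartheta-\tau|\le1$. For the all-ones vector, whose covariance with $d$ is zero, it reads $|S_{\mathbf 1}(\vartheta)|\le CM^2\zeta m^{1/4}$.

Take $\vartheta$ to be the cut of $u$. The set $\{z>\vartheta\}$ has $k+S_{\mathbf 1}(\vartheta)$ elements and is nested with the top-$k$ set of $z$. Replacing one set by the other changes $S_o$ by at most $M|S_{\mathbf 1}(\vartheta)|$. Finally, $|\varphi(\vartheta)-\varphi(\tau)|\le C\sqrt{\zeta/m}$. ∎

The nesting argument will be used again.

**Lemma 1.** *If $\chi'\in\{0,1\}^m$ has $k$ ones, then $\|\chi(z)-\chi'\|_1\le2\|1\{z>\vartheta\}-\chi'\|_1$ for all $z$ and $\vartheta$.*

*Proof.* The sets marked by $\chi(z)$ and $1\{z>\vartheta\}$ are nested. Their distance is therefore the difference of their sizes, which is at most $\|1\{z>\vartheta\}-\chi'\|_1$. Apply the triangle inequality. ∎

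**Remark 1.** Part (c) cannot hold for all $d$ simultaneously. Moving about $\sqrt m$ well-chosen scores by $m^{-1/2}$ changes the output by a constant. So, unlike a smooth assembly, an MoE is not linear on a ball of constant radius. We have to show that training does not exploit such directions.

## 3 Deep Mixtures of Experts as Assembly Models

**Setup.** The input $x$ is a unit vector in any dimension $d_0$. The network has a residual stream in $\mathbb R^m$ and $L$ layers, each with $m$ experts of fixed width $q$:

$$\begin{aligned}
&h^0=Vx,\qquad z^{l,j}=\frac{W^{l,j}h^{l-1}}{\sigma_{l-1}\sqrt m}\quad(0\le j\le q),\\
&a^l_i=\chi_i(z^{l,0})\,F(z^l_i),\qquad F(z)=p^{-1/2}\gamma(z^0)\,\Psi(z^1,\dots,z^q)\in\mathbb R^q,\\
&h^l=h^{l-1}+\frac1{\sqrt m}\sum_{r=1}^qU^{l,r}a^{l,r},\qquad f=\frac{v^Th^L}{\sqrt m}.
\end{aligned}\tag{2}$$

All $W^{l,j}$ and $U^{l,r}$ are $m\times m$. The router is $W^{l,0}$, the gate is $\gamma$, and the subscript $i$ collects the coordinates of expert $i$. The constants $\sigma_l$, defined below, normalize the stream. All weights start as independent $\mathcal N(0,1)$ variables.

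**Assumption 1.** The functions $\gamma$ and $\Psi$ are $C^2$. They and their first two derivatives grow at most polynomially. Also $\Psi\not\equiv0$ and $\gamma'(\tau)\ne0$.

This covers sigmoid gates with tanh, GELU or SwiGLU experts. Backpropagation treats $\chi$ as constant and computes

$$\begin{aligned}
&g^L=v,\qquad y^{l,r}=m^{-1/2}(U^{l,r})^Tg^l,\qquad b^{l,j}_i=\chi_i\,\langle y^l_i,\partial_jF(z^l_i)\rangle,\\
&g^{l-1}=g^l+\frac1{\sigma_{l-1}\sqrt m}\sum_j(W^{l,j})^Tb^{l,j}.
\end{aligned}\tag{3}$$

Pass $t$ evaluates the current weights $\theta_t$ on $x_t$ and takes the gradient step

$$W^{l,j}\leftarrow W^{l,j}+\frac{c_t\lambda_j}{\sigma_{l-1}m}\,b^{l,j}(h^{l-1})^T,\qquad U^{l,r}\leftarrow U^{l,r}+\frac{c_t}m\,g^l(a^{l,r})^T.\tag{4}$$

Here $\lambda_0=\lambda\ge0$ is the relative learning rate of the routers, and $\lambda_j=1$ for $j\ge1$. The scalar $c_t$ is any function of the outputs seen so far, such as minus a step size times the loss derivative. We keep $V$ and $v$ fixed.

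**The kernel.** Let $u,u'$ be standard Gaussian vectors in $\mathbb R^{1+q}$ with coordinatewise correlation $\rho$. Put $I=1\{u^0>\tau\}$ and $I'=1\{u'^0>\tau\}$, and define

$$\begin{aligned}
A(\rho)&=\mathbb E\big[II'\langle F(u),F(u')\rangle\big],\qquad D_j(\rho)=\mathbb E\big[II'\langle\partial_jF(u),\partial_jF(u')\rangle\big],\\
B(\rho)&=\varphi(\tau)\,\mathbb E\big[I'\langle F(u),\partial_0F(u')\rangle\mid u^0=\tau\big].
\end{aligned}\tag{5}$$

The swap term $B$ is extended to $\rho=\pm1$ by continuity. Set $\sigma_l^2=1+lA(1)$, $\rho_0=\rho$, $\Theta_0=0$, and

$$\begin{aligned}
&\sigma_l^2\rho_l=\sigma_{l-1}^2\rho_{l-1}+A(\rho_{l-1}),\qquad\Lambda_{l,j}=\sigma_{l-1}^{-2}\Theta_{l-1}+\lambda_j\rho_{l-1},\\
&\Theta_l=\Theta_{l-1}+A(\rho_{l-1})+\sum_j\Lambda_{l,j}D_j(\rho_{l-1})+\Lambda_{l,0}B(\rho_{l-1}).
\end{aligned}\tag{6}$$

Write $\Theta=\Theta_L$. Deleting $B$ leaves the usual NTK recursion. A superscript $st$ means evaluation at $\rho=\langle x_s,x_t\rangle$.

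**Theorem 2 (Transition to linearity).** *There is $C$, depending only on $L,q,p,\lambda,\gamma,\Psi$, with the following property. Fix inputs $x_1,\dots,x_T$ with $|\langle x_s,x_t\rangle|\le1-\Delta$ for $s\ne t$, where $0<\Delta\le1$. Suppose $\sum_t|c_t|\le R$, where $R\ge1$. For $0<\delta<1/2$, put*

$$N=\frac{2TR\log(m/\delta)}{\Delta},\qquad\epsilon=\max\big(m^{-1/8},\,m^{-1/2^{L+1}}\big).$$

*If $m\ge N^C$, then with probability at least $1-\delta$, for all $t\le T$,*

$$\Big|f(\theta_t;x_t)-f(\theta_1;x_t)-\sum_{s<t}c_s\Theta^{st}\Big|\le N^C\epsilon.$$

A test input is covered by placing it last in the sequence.

**Overview of the methodology.** We first pass to coordinates in which the experts of a layer are independent. The training error in these coordinates is small in norm, but by Remark 1 that is not enough. We also show that the error lies in a low-dimensional space determined before the current input is processed, so it cannot concentrate on the experts near the cut. Theorem 1 then gives the response of each layer.

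In this proof and in Appendices A and E, both $a\lesssim b$ and $a=O(b)$ mean $\|a\|\le N^Cb$. The exponent may grow with the layer but never with $t$. Put $\epsilon_l=m^{-1/2^l}$. Subscripts $s,t$ indicate the pass, and a bar means evaluation at the initial weights $\theta_1$.

### 3.1 Base case: independent coordinates

The following is a form of the Gaussian conditioning technique of Bolthausen (2014) and Bayati & Montanari (2011). It is proved in Appendix A.

**Lemma 2.** *Suppose an algorithm computes products $Wh$ and $W^Tb$ with independent standard Gaussian matrices, choosing each vector from earlier results. For each matrix $W$, orthonormalize its vectors $h$ into the columns of $P$ and its vectors $b$ into the columns of $Q$, with a zero column for a dependent vector. On an enlarged probability space there are matrices $X,Y,\Gamma$ such that, at every stage,*

$$\begin{aligned}
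Wh&=XP^Th+Q(Y^Th-\Gamma P^Th)&&(h\in\operatorname{span}P),\\
W^Tb&=YQ^Tb+P(X^Tb-\Gamma^TQ^Tb)&&(b\in\operatorname{span}Q).
\end{aligned}\tag{7}$$

*Each product adds one column to $X$ or $Y$. All these columns, over all matrices, are independent standard Gaussian vectors. Each entry of $\Gamma$ is conditionally $\mathcal N(0,1)$ or zero.*

We apply the lemma to the initial matrices, with $V$ and $v$ known from the start. First run all $T$ forward passes at $\theta_1$. Then run training, adding the updates in Eq. (4) explicitly. Denote the resulting matrices by $X_W^{l,j},Y_W^{l,j}$ and $X_U^{l,r},Y_U^{l,r}$.

Dropping $l$, and using the $P,Q$ of the relevant matrix, define the coefficient vectors

$$\alpha_t=\frac{P^Th^{l-1}_t}{\sigma_{l-1}\sqrt m},\qquad\iota^j_t=\frac{Q^Tb^j_t}{\sqrt m},\qquad\beta^r_t=\frac{P^Ta^r_t}{\sqrt m},\qquad\kappa_t=\frac{Q^Tg^l_t}{\sqrt m}.$$

They are padded with zeros, and $X_U\beta$ abbreviates $\sum_rX_U^r\beta^r$. The idealized signals are

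$$\begin{aligned}
&u^j_t=X^j_W\alpha_t,\qquad\hat\chi_t=1\{u^0_t>\tau\},\qquad\hat y^r_t=Y^r_U\kappa_t,\\
&\hat b^j_{t,i}=\hat\chi_{t,i}\langle\hat y_{t,i},\partial_jF(u_{t,i})\rangle,\qquad\hat g^l_t=v+\sum_{l'>l}\sum_j\sigma_{l'-1}^{-1}Y^{l',j}_W\iota^{l',j}_t.
\end{aligned}$$

During the initial passes $Q$ is empty, so $\bar z^j_t=X^j_W\bar\alpha_t$ and $\bar h^l_t-\bar h^{l-1}_t=X_U^l\bar\beta^l_t$ exactly. Choosing an orthonormal basis for the span of the inputs gives the base case

$$h^0_t=\bar h^0_t=X_U^0\beta^0_t,\qquad\langle\beta^0_s,\beta^0_t\rangle=\langle x_s,x_t\rangle,$$

with $X_U^0$ standard Gaussian.

With probability $1-\delta/4$, standard Gaussian bounds give the following. All rows of all $X,Y$ have norm at most some fixed $N_0$ with $1\le N_0\lesssim1$. Every $\Gamma$ is $O(1)$, and every initial $W,U$ has norm at most $3\sqrt m$. If $Z$ collects $v$ and the columns of all $X_U$ and $Y_W$, then

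$$Z^TZ/m=\mathrm{Id}+O(m^{-1/2}).\tag{8}$$

**Uniformity over coefficients.** For deterministic coefficients, the idealized signals are independent across experts. We apply Theorem 1, the DKW and Chernoff inequalities, and Gaussian tail bounds to them. We also use the law of large numbers, with error $O(m^{-1/2})$, for polynomially bounded functions of Gaussian rows. It follows from the Marcinkiewicz–Zygmund inequality for moments of order $\zeta$. Each of these estimates fails with probability $e^{-\zeta}$, with constants polynomial in $\zeta$ and in the size of the coefficients.

The actual coefficients, including the scalars $\omega$ below, are random, but they have at most $CT^2$ entries. Take $\zeta=C'T^2\log(m/\delta)$ and a union bound over the grid of mesh $m^{-2}$ in $[-m,m]$ for each entry. All the estimates then hold at every grid point with probability $1-\delta/4$. When using them, we round the coefficients to the grid. This perturbs the pre-activation identities by $O(m^{-2})$ per entry, which every bound below absorbs.

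### 3.2 From layer $l-1$ to layer $l$

The argument is an induction over layers inside an induction over passes.

**Assumption 2 (Induction hypothesis for passes).** For all $s<t$ and all layers,

$$\|z_s\|_\infty\le3N_0,\qquad\|h^l_s\|\le2\sigma_l\sqrt m,\qquad\|y_s-\hat y_s\|,\ \|g_s-\hat g_s\|\le m^{1/16}.$$

As long as all weight matrices have norm at most $4\sqrt m$, Eq. (3) gives $g_s,y_s,b_s=O(\sqrt m)$. Update $s$ then has norm $O(|c_s|)$, so the total displacement is $O(1)$. Hence the bound $4\sqrt m$ persists through $\theta_t$, and $\kappa_s,\iota_s=O(1)$ for $s<t$.

**Assumption 3 (Induction hypothesis for layers).** For $1\le l'<l$,

$$h^{l'}_t-h^{l'-1}_t=X^{l'}_U\beta^{l'}_t+m^{-1/2}\sum_{s<t}c_s\big(\Theta^{st}_{l'}-\Theta^{st}_{l'-1}\big)g^{l'}_s+O(\epsilon),\tag{9}$$

$$\beta^{l'}_t-\bar\beta^{l'}_t=O(\epsilon_{l'+1}),\qquad\langle\beta^{l'}_s,\beta^{l'}_t\rangle=A(\rho^{st}_{l'-1})+O(m^{-1/2})\quad(s\le t).\tag{10}$$

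The same holds with any earlier pass in place of $t$.

We now prove Eqs. (9) and (10) for layer $l$. Every step applies equally to earlier passes, with the same constants.

**Property 1: Pre-activations are Gaussian up to a small shift.** Summing Eq. (9) over layers and using Eqs. (8) and (10),

$$\langle\alpha_s,\alpha_t\rangle=\rho^{st}_{l-1}+O(m^{-1/2}),\qquad\alpha_t-\bar\alpha_t=O(\epsilon_l).\tag{11}$$

For $l'<l$, Eq. (8) and Assumption 2 give $m^{-1}(Y^j_W)^Tg^{l'}_s=\iota^j_s/\sigma_{l-1}+O(m^{-7/16})$. Eq. (8) also gives $m^{-1/2}(Y^j_W)^TX_U^{l'}=O(1)$. Therefore

$$\frac{(Y^j_W)^T(h^{l-1}_t-\bar h^{l-1}_t)}{\sigma_{l-1}\sqrt m}=\sum_{s<t}c_s\sigma_{l-1}^{-2}\Theta^{st}_{l-1}\,\iota^j_s+O(\epsilon).$$

Apply Eq. (7) to $h^{l-1}_t-\bar h^{l-1}_t$, use $Q\iota^j_s=b^j_s/\sqrt m$, and add the updates. This yields

$$z^j_t=u^j_t+m^{-1/2}\sum_{s<t}\omega^j_{st}b^j_s+e^j_t,\qquad e^j_t\in\operatorname{span}\{b^j_s:s<t\},\qquad e^j_t=O(\epsilon),\tag{12}$$

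where

$$\omega^j_{st}=c_s\big(\sigma_{l-1}^{-2}\Theta^{st}_{l-1}+\lambda_j\langle\alpha_s,\alpha_t\rangle\big)=c_s\Lambda^{st}_{l,j}+O(m^{-1/2}).$$

For $l=1$ we have $e^j_t=0$. Since $\|b_s\|_\infty\lesssim m^{1/16}$,

$$\|z_t-u_t\|\lesssim1,\qquad\|z_t-u_t\|_\infty\lesssim\epsilon.\tag{13}$$

**Property 2: The error changes few routing decisions.** We use two lemmas, proved in Appendices A and B.

**Lemma 3.** *Let $\nu$ be the distance from $h^{l-1}_t/(\sigma_{l-1}\sqrt m)$ to $\operatorname{span}\{h^{l-1}_s:s<t\}$. With probability $1-\delta/4$, the following holds for all $l,t$ with $0<\nu\le2$. For all $|\vartheta|\le m$ and all $e\in\operatorname{span}\{b^0_s:s<t\}$ with $\|e\|\le1$,*

$$\#\{i:|z^0_{t,i}-\vartheta|\le|e_i|\}\lesssim(\|e\|\sqrt m+1)/\nu.$$

**Lemma 4.** *For $s\ne t$ we have $|\rho_l^{st}|\le1-\Delta/\sigma_l^2$. For $l\ge1$, the smallest eigenvalue of the matrix $(\rho_l^{st})_{s,t\le T}$ is at least $N^{-C}$.*

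Lemma 4 and Eq. (11) give $N^{-C}\le\nu\le2$ when $l\ge2$. Since $e=0$ when $l=1$, in every layer and for all $s\le t$ and $|\vartheta|\le m$,

$$\#\{i:e^0_{s,i}\ne0,\ |z^0_{s,i}-\vartheta|\le|e^0_{s,i}|\}\lesssim\epsilon\sqrt m.\tag{14}$$

Lemma 4 also lets us replace the covariances $\langle\alpha_s,\alpha_t\rangle$ by their limits in expectations like those of Eq. (5), at a cost of $O(m^{-1/2})$. To see this, differentiate the Gaussian density, whose inverse covariance is $O(1)$.

Let $\vartheta_s$ be the cut of $z^0_s$, and put $\tilde z_s=z^0_s-e^0_s$. Let $\mathcal E$ consist of two kinds of experts:

- those counted in Eq. (14) with $\vartheta=\vartheta_s$, for some $s\le t$;
- those with $\|y_{s,i}-\hat y_{s,i}\|>\epsilon$, for some $s<t$.

Then $|\mathcal E|\lesssim\epsilon\sqrt m+m^{1/8}\epsilon^{-2}\lesssim\epsilon\sqrt m$.

For $i\notin\mathcal E$, Eq. (12) gives $\tilde z_{s,i}=u^0_{s,i}+O(m^{-1/2})$. Moreover $\tilde z_{s,i}\ge\vartheta_s$ if expert $i$ is selected, and $\tilde z_{s,i}\le\vartheta_s$ otherwise. Exactly $k$ experts are selected, so the DKW inequality gives $\vartheta_s=\tau+O(m^{-1/2})$. Thus, for some $w\lesssim m^{-1/2}$,

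$$\chi_{s,i}=\hat\chi_{s,i}\quad\text{whenever }i\notin\mathcal E\text{ and }|u^0_{s,i}-\tau|>w.\tag{15}$$

Together with Eq. (13), this gives

$$\|\chi_s-\hat\chi_s\|_1\lesssim\sqrt m,\qquad\|b_s-\hat b_s\|_1\lesssim\sqrt m\,(1+\|y_s-\hat y_s\|).\tag{16}$$

The first bound holds for all $s\le t$, and the second whenever also $\kappa_s=O(1)$.

**Linearity of layer $l$.** Fix $r$ and write $Y=Y_U^r$. Let $D_{j,r}$ and $B_r$ be the $r$-th summands of the inner products in Eq. (5), evaluated at $\rho^{st}_{l-1}$. We claim that

$$m^{-1/2}Y^T(a^r_t-\bar a^r_t)=\sum_{s<t}c_s\Big(\sum_j\Lambda^{st}_{l,j}D_{j,r}+\Lambda^{st}_{l,0}B_r\Big)\kappa_s+O(\epsilon).\tag{17}$$

Split $a^r_t-\bar a^r_t=T_1+T_2+T_3$, where

$$\begin{aligned}
T_1&=\chi_t\,\big(F_r(z_t)-F_r(u_t)\big),\\
T_2&=\big(\chi_t-\chi(u^0_t)\big)F_r(u_t),\\
T_3&=\chi(u^0_t)F_r(u_t)-\chi(\bar z^0_t)F_r(\bar z_t).
\end{aligned}$$

*The smooth term $T_1$.* As in Liu, Zhu & Belkin (2022), the Taylor remainders contribute only $O(m^{-1/2}\|z_t-u_t\|^2)$. The errors $e^j_t$ contribute $O(\epsilon)$. By Eq. (16), replacing $b_s$ by $\hat b_s$ and then $\chi_t$ by $\hat\chi_t$ costs $O(m^{-7/16})$. What remains is

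$$\sum_{s,j}\omega^j_{st}\,m^{-1}Y^T\big[\hat\chi_t\,\partial_jF_r(u_t)\,\hat b^j_s\big].$$

The matrices $Y_U^{r'}$ are independent of each other and of the $X_W^j$. By the law of large numbers, this expression is $\sum_{s,j}\omega^j_{st}D_{j,r}\kappa_s+O(m^{-1/2})$. Also $\|T_1\|\lesssim1$.

*The swap term $T_2$.* For $s<t$, put

$$u^\circ_s=u^0_s-\langle\alpha_s,\alpha_t\rangle\|\alpha_t\|^{-2}(u^0_t-\tau).$$

These vectors are independent of $u^0_t$, and $u^\circ_{s,i}$ has the law of $u^0_{s,i}$ given $u^0_{t,i}=\tau$. Let $b^\circ_s$ be $\hat b^0_s$ computed with $u^\circ_s$ in place of $u^0_s$. Set

$$d=\sum_{s<t}\omega^0_{st}b^\circ_s,\qquad\hat z=u^0_t+m^{-1/2}d.$$

Theorem 1 applies to $\hat z$, conditionally on the Gaussian coordinates orthogonal to $u_t^0$ and after division by $\|\alpha_t\|=1+O(m^{-1/2})$.

Let $\vartheta=\tau+O(m^{-1/2})$ be the cut of $\hat z$. We count the experts on which $1\{z^0_t>\vartheta\}$ and $1\{\hat z>\vartheta\}$ disagree.

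1. At a cost of $O(\epsilon\sqrt m)$ experts, discard $\mathcal E$ and use Eq. (14) to replace $z^0_t$ by $\tilde z_t$.
2. After enlarging $w$ by a factor $N^C$, every remaining disagreement has $|u^0_{t,i}-\tau|\le w$.
3. Only $O(mw^2+1)=O(1)$ of these also have $|u^0_{s,i}-\tau|\le3w$ for some $s<t$, because the joint density is $O(1)$.
4. For the others, $|u^\circ_{s,i}-u^0_{s,i}|\le2w$, so Eq. (15) gives $\chi_{s,i}=1\{u^\circ_{s,i}>\tau\}$. By Eq. (13), $b^0_{s,i}=b^\circ_{s,i}+O(\epsilon)$, and hence $\tilde z_{t,i}=\hat z_i+O(\epsilon m^{-1/2})$. Theorem 1(b) bounds these disagreements by $O(\epsilon\sqrt m)$.

Lemma 1 now gives $\|\chi_t-\chi(\hat z)\|_1\lesssim\epsilon\sqrt m$. So we may replace $\chi_t$ by $\chi(\hat z)$ in $m^{-1/2}Y^TT_2$ at a cost of $O(\epsilon)$.

The vector $\chi(\hat z)-\chi(u^0_t)$ is supported on $O(\sqrt m)$ experts, all with $u^0_{t,i}=\tau+O(m^{-1/2})$. Thus $\|T_2\|\lesssim m^{1/4}$, and we may set the score argument of $F_r$ to $\tau$. For each column $n$ of $Y$, apply Theorem 1(c) with

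$$o_i=Y_{in}\,F_r(\tau,u^1_{t,i},\dots,u^q_{t,i}).$$

These variables have mean zero. The law of large numbers for $\mathrm{Cov}(o,d)$ gives

$$m^{-1/2}Y^TT_2=\sum_{s<t}\omega^0_{st}B_r\kappa_s+O(\epsilon).$$

*The noise term $T_3$.* By Eq. (11), $\|u_t-\bar z_t\|_\infty\lesssim\epsilon_l$. Lemma 1 and Theorem 1(b) show that the two selections differ in $O(m\epsilon_l)$ places, so $\|T_3\|\lesssim\sqrt m\,\epsilon_{l+1}$. The same argument shows that rounding $\bar\alpha_t$ changes $T_3$ by $O(1)$ in $\|\cdot\|_1$. For fixed coefficients, $T_3$ is independent of $Y$. Hence $m^{-1/2}Y^TT_3=O(\epsilon_{l+1})$, which proves Eq. (17).

The three norm bounds give the first half of Eq. (10). Eqs. (13) and (16) give $\|a_s-\hat\chi_sF(u_s)\|_1\lesssim\sqrt m$, and the law of large numbers gives the second half.

Finally, apply Eq. (7) for $U^{l,r}$ to $a^r_t-\bar a^r_t$. Insert Eq. (17), use $Q\kappa_s=g^l_s/\sqrt m$, and sum over $r$. The updates of $U$ add $m^{-1/2}\sum_sc_s\langle\beta_s,\beta_t\rangle g^l_s$. Comparison with Eq. (6) gives Eq. (9) for layer $l$.

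**Concluding the induction.** Eqs. (9), (10) and (13) now hold in all layers. They give the first two bounds of Assumption 2 for pass $t$, and therefore $\kappa_t,\iota_t=O(1)$.

For the backward bounds, descend from $g^L_t=\hat g^L_t$. Suppose $g^l_t-\hat g^l_t=O(1)$. Eq. (8) gives $X_U^Tg^l_t=O(\sqrt m)$. The second identity in Eq. (7), together with the $O(1)$ displacement of the weights, then gives $y_t-\hat y_t=O(1)$.

Next, $X_W^T\hat b_t$ is a sum of independent centered terms, so it is $O(\sqrt m)$. By Eq. (16), so is $X_W^Tb_t$. Another use of Eq. (7) gives $g^{l-1}_t-\hat g^{l-1}_t=O(1)$. These bounds do not depend on $t$ and are below $m^{1/16}$ when $m\ge N^C$. This closes the induction over passes.

To finish, sum Eq. (9) over layers, subtract the initial pass, and multiply by $v^T/\sqrt m$. We have $m^{-1}v^Tg^l_s=1+O(m^{-7/16})$ and $m^{-1/2}v^TX^l_U=O(1)$. The sum over layers telescopes, and Theorem 2 follows. ∎

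**Remark 2.** Given the hidden layers, the initial outputs are centered Gaussian with covariance $\langle\bar h^L_s,\bar h^L_t\rangle/m$. The proof shows that this is $\sigma_L^2\rho_L^{st}+O(\epsilon)$.

**Extension to renormalized gates.** Appendix E shows that Theorem 2, and hence Theorem 4 below, also holds when positive gate values are divided by their sum over the selected experts.

## 4 Consequences for Training

**Gates that vanish at the threshold.** Replacing $\gamma$ by $\gamma-\gamma(\tau)$ keeps top-$k$ selection and makes $B=0$. By Hermite expansion, $A$ and the $D_j$ are power series with nonnegative summable coefficients. Then so is $\Theta$, and it defines a reproducing kernel Hilbert space $\mathcal H$.

A sample is a pair $(x,\ell)$, where the loss $\ell\ge0$ is convex and 1-Lipschitz. Assume that independent inputs satisfy $\mathbb P(|\langle x,x'\rangle|>1-\Delta)\le K_0\sqrt\Delta$ for all $\Delta$, where $K_0\ge1$. Every bounded density on the sphere has this property.

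**Theorem 3 (Learning).** *Suppose $\gamma(\tau)=0$, $H\ge1$ and $0<\varepsilon<1$. There are a step size, an output scale $\mu$ and $T\le CH^2/\varepsilon^2$ such that, for all $m\ge\mathrm{poly}(H,K_0,1/\varepsilon)$, one-pass SGD on $\mu f$ satisfies*

$$\frac1T\sum_{t\le T}\mathbb E\min\{1,\ell(\mu f(\theta_t;x))\}\le\inf_{\|f^*\|_{\mathcal H}\le H}\mathbb E\,\ell(f^*(x))+\varepsilon.$$

*Proof.* We use the online gradient argument of Zinkevich (2003). Let $\ell_t'$ be the loss subgradient used in pass $t$. Take $\eta=H/\sqrt{T\Theta(1)}$ and $c_t=-\eta\ell'_t/\mu$, and put $\psi_t=-\eta\sum_{s<t}\ell'_s\Theta(\langle x_s,\cdot\rangle)$. Expanding $\|\psi_{t+1}-f^*\|^2_{\mathcal H}$ and summing gives

$$\frac1T\sum_t\ell'_t\,\big(\psi_t(x_t)-f^*(x_t)\big)\le H\sqrt{\Theta(1)/T}\le\varepsilon/4$$

for a suitable $T$.

Take $\Delta=(\varepsilon/(8K_0T^2))^2$, $\delta=\varepsilon/8$ and $\mu=\varepsilon/(C\sqrt{\log(2T/\varepsilon)})$. By Theorem 2 and Remark 2, with probability at least $1-\varepsilon/2$ we have $|\mu f(\theta_t;x_t)-\psi_t(x_t)|\le\varepsilon/4$ for all $t$. On this event, convexity bounds the average loss by that of $f^*$ plus $\varepsilon/2$. Elsewhere the truncated loss is at most one. Take expectations, noting that sample $t$ is independent of $\theta_t$. ∎

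**Gates that do not vanish.** Put $D=B+\sum_jD_j$, $M_l=1+D(\rho_l)/\sigma_l^2$ and $A_\Psi(\rho)=\mathbb E\langle\Psi(u),\Psi(u')\rangle$, where $\Psi$ acts on the last $q$ coordinates. Call the network *non-degenerate* if

$$A_\Psi(-1)\prod_{l=1}^{L-1}M_l(-1)\ne0.$$

For $p<1/2$, sigmoid gates with $\Psi=q^{-1/2}\tanh$ are non-degenerate at every depth. Indeed, $A_\Psi(-1)<0$, and $D(\rho)\ge0$ for $\rho\ge0$. For $\rho<0$ we have $D_j\ge0$ when $j\ge1$, and $|D_0|\le1/16$. Also $|B|\le\varphi(\tau)/4$, because $\mathbb P(u'^0>\tau\mid u^0=\tau)\le p$. Hence $D>-1$ and $M_l>0$.

**Theorem 4 (Failure).** *Suppose $\gamma(\tau)\ne0$, $p<1/2$, $\lambda>0$, and the network is non-degenerate. There are a dimension $d_0$, a nonzero spherical harmonic $f^*$ and $\mu_0>0$ with the following property. Run one-pass SGD on $\frac12(f-f^*)^2$, with uniform inputs on the sphere and any step size $\eta>0$. Then for every $t$,*

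$$\liminf_{m\to\infty}\ \mathbb E\big(f(\theta_t;x)-f^*(x)\big)^2\ge(1+\eta\mu_0)^{2(t-1)}\,\mathbb Ef^*(x)^2.$$

Let $\mathcal A$ be the Banach algebra of power series with absolutely summable coefficients. Factor the swap term as

$$B=p^{-1}\varphi(\tau)\gamma(\tau)\,A_\Psi B_*,\qquad B_*(\rho)=\mathbb E[I'\gamma'(u'^0)\mid u^0=\tau].$$

**Lemma 5.** *If $\tau\ne0$, then $B_*\notin\mathcal A$ and $(1+\rho)B_*\in\mathcal A$.*

The lemma is proved in Appendix C.

*Proof of Theorem 4.* Each $\rho_l$ has nonnegative coefficients summing to one, so composition with $\rho_l$ preserves $\mathcal A$. Write Eq. (6) as $\Theta_{l+1}=M_l\Theta_l+S_l$. By Lemma 5, $(1+\rho_l)M_l$ and $(1+\rho_l)S_l$ lie in $\mathcal A$. Also $\Theta_1-\lambda\rho B\in\mathcal A$. Hence

$$\Theta\prod_{l=1}^{L-1}(1+\rho_l)-JB_*\in\mathcal A,\qquad J:=\frac{\lambda\varphi(\tau)\gamma(\tau)}p\,\rho A_\Psi\prod_{l=1}^{L-1}(1+\rho_l)M_l\in\mathcal A.$$

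Since $p<1/2$, we have $A(-1)=0$. So $|\rho_l(-1)|<1$ for $l\ge1$, and $J(-1)\ne0$. Thus $J$ and $1+\rho$ have no common zero in the closed unit disc. By the Wiener–Gelfand theorem, such functions satisfy $E_1J+E_2(1+\rho)=1$ for some $E_1,E_2\in\mathcal A$. If $\Theta$ were in $\mathcal A$, then $JB_*$ and therefore $B_*$ would be too. We conclude that $\Theta\notin\mathcal A$.

Schoenberg (1942) proved that a continuous inner-product kernel which is positive semidefinite on spheres of all dimensions has nonnegative summable coefficients. So on some sphere the integral operator of $\Theta$ has an eigenvalue $-\mu_0<0$. By the Funk–Hecke formula, we may take its eigenfunction $f^*$ to be a spherical harmonic.

Fix $t$. Apply Theorem 2 to the run stopped before $\sum|c_s|$ exceeds $R$. Let $m\to\infty$, and then $R\to\infty$ and $\Delta,\delta\to0$. With Remark 2, the residual in pass $t$ converges in law to $r_t(x_t)$, where

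$$r_1=f_0-f^*,\qquad r_{s+1}=r_s-\eta\,r_s(x_s)\,\Theta(\langle x_s,\cdot\rangle),$$

and $f_0$ is a centered Gaussian process. Taking means gives $\mathbb Er_t=-(1+\eta\mu_0)^{t-1}f^*$. Jensen's inequality and Fatou's lemma finish the proof. ∎

**Repeated inputs.** An expert receives a gradient only while it is selected. So a step can push an expert out, and the opposite step does not push it back. This memory survives at infinite width.

**Theorem 5 (Hysteresis).** *Let $L=1$, $\lambda>0$ and $\gamma(\tau)\ne0$. Take two steps on the same input $x$, with $c_1=1$ and $c_2=-1$. Then $f(\theta_3;x)-f(\theta_1;x)$ converges in probability to a nonzero constant as $m\to\infty$.*

Eq. (1) would make this limit zero for every kernel. The proof is in Appendix D.

## 5 Conclusion and Future Directions

Viewing a top-$k$ layer as an assembly of weak experts shows that its jumps add up to a linear response on fresh inputs. Backpropagation omits this response, although it has the same order as the NTK. For non-degenerate networks with trained routers and $p<1/2$, the resulting kernel is positive semidefinite on all spheres exactly when the gate vanishes at the selection threshold.

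Our results concern the kernel regime, with fixed expert size, a fixed active fraction, and a stream dimension equal to the number of experts. We do not cover load-balancing losses or the uncapped exponential gate. The degree of the polynomial width requirement grows with depth. The target in Theorem 4 may have high degree and a small $\mu_0$, so we do not claim that this instability is common in practice. A natural next problem is the full limit of multi-epoch training, which by Theorem 5 has memory.

## A Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Given the earlier products, the blocks $(\mathrm{Id}-QQ^T)W(\mathrm{Id}-PP^T)$ of the different matrices are independent standard Gaussians on their subspaces. This follows by induction, because each product reveals a linear image chosen from the past.

For a new unit column $p_j$, define $X_j=(\mathrm{Id}-QQ^T)Wp_j+Q\xi$, with $\xi$ a fresh standard Gaussian vector. Then $X_j$ is standard Gaussian and independent of the past. If $p_j=0$, draw $X_j$ afresh. Define $Y_i$ symmetrically from the column $q_i$ of $Q$.

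Suppose $q_i\ne0$ precedes $p_j$. Then $W^Tq_i-Y_i$ lies in the span of earlier columns of $P$, so $q_i^TWp_j=\langle Y_i,p_j\rangle$. Set $\Gamma_{ij}=\langle q_i,X_j\rangle$ if $q_i$ precedes $p_j$, and $\Gamma_{ij}=\langle Y_i,p_j\rangle$ otherwise. For $p_j\ne0$ we obtain

$$Wp_j=X_j+\sum_iq_i\big(\langle Y_i,p_j\rangle-\Gamma_{ij}\big),$$

where the terms with later $q_i$ vanish. This is the first identity, and the second is symmetric. Each $\Gamma_{ij}$ pairs a fresh Gaussian vector with an earlier unit or zero vector. ∎

*Proof of Lemma 3.* The statement concerns only the training run, so here we omit the initial passes. Condition on everything computed before the router product of layer $l$ in pass $t$. Let $\Pi=QQ^T$ project onto $\operatorname{span}\{b^0_s:s<t\}$. As above,

$$z^0_t=z^*+\nu(\xi-QQ^T\xi),$$

where $z^*$, $\nu$ and $Q$ are determined by the past and $\xi$ is standard Gaussian. Every $e$ in the range of $\Pi$ satisfies $|e_i|\le\|e\|\sqrt{\Pi_{ii}}$.

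Fix $\xi'\in\mathbb R^{t-1}$, $\vartheta$ and $r\ge0$. The events

$$|z^*_i+\nu\xi_i-\nu(Q\xi')_i-\vartheta|\le r\sqrt{\Pi_{ii}}+1/m$$

are independent over $i$. Since $\sum_i\Pi_{ii}\le T$, their probabilities sum to at most $(r\sqrt{mT}+1)/\nu$.

Apply Chernoff's bound, with a union bound over $l$, $t$ and the grid of mesh $m^{-2}$ in $[-m,m]$ for $(\xi',\vartheta,r)$. Outside an event of negligible probability, $\|Q^T\xi\|\le m$. Round $Q^T\xi$ and $\vartheta$ to the grid, and round $\|e\|$ upward. The slack $1/m$ absorbs the rounding. ∎

## B Proof of Lemma 4

Since $|A|\le A(1)$, we have $\sigma_l^2|\rho_l|\le|\rho_0|+lA(1)$. This is the first claim.

For $l\ge1$, the kernel $\sigma_l^2\rho_l-A$ has nonnegative coefficients, so it suffices to treat $A$. Put $n=\lceil\log(2T)/\Delta\rceil$. For $n'\ge n$, the matrix $(\langle x_s,x_t\rangle^{n'})$ has smallest eigenvalue at least $1/2$, by diagonal dominance.

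Let $G(z)=\gamma(z)1\{z>\tau\}$, and let $G_n$ be its Hermite truncation below degree $n$. The coefficients of $A$ of degree at least $n$ sum to at least

$$p^{-1}A_\Psi(1)\,\|G-G_n\|^2_{L^2(\varphi)}.$$

On $[\tau-1,\tau+1]$ the polynomial $G_n$ has bounded $L^2$ norm. The Nikolskii and Markov inequalities give $|G_n''|\le Cn^5$ there. So on $[\tau-w,\tau+w]$ it is uniformly within $Cn^5w^2$ of an affine function.

On the same interval, $G$ is within $Cw^2$ of $(\gamma(\tau)+\gamma'(\tau)(z-\tau))1\{z>\tau\}$. By scaling, and because $\gamma'(\tau)\ne0$, this function has $L^2$ distance at least $cw^{3/2}$ from every affine function. Taking $w=c'n^{-5}$ with $c'$ small gives $\|G-G_n\|^2_{L^2(\varphi)}\ge c''n^{-15}\ge N^{-C}$. ∎

## C Proof of Lemma 5

Let $\mathsf h_n$ be the orthonormal Hermite polynomials. For fixed $\tau$, the classical asymptotic formula (Szegő, 1975, §8.22) states that

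$$\mathsf h_n(\tau)=c_\tau n^{-1/4}\big[\cos(\tau\sqrt n-n\pi/2)+O(n^{-1/2})\big],\qquad c_\tau>0.$$

By Mehler's formula, the coefficient of $\rho^n$ in $B_*$ is $\mathsf h_n(\tau)$ times the $n$-th Hermite coefficient of $\gamma'(z)1\{z>\tau\}$. Write this function as $\gamma'(\tau)1\{z>\tau\}$ plus a remainder.

The remainder has a weak derivative in $L^2(\varphi)$, so its coefficients $r_n$ satisfy $\sum nr_n^2<\infty$. Cauchy–Schwarz gives $\sum|r_n\mathsf h_n(\tau)|<\infty$.

The indicator has coefficients $\varphi(\tau)\mathsf h_{n-1}(\tau)/\sqrt n$. So, up to a summable sequence, the coefficients of $B_*$ are a nonzero constant times

$$(-1)^n\sin(2\tau\sqrt n)/n.$$

For $\tau\ne0$ this sequence is not absolutely summable, while the sum of two consecutive terms is $O(n^{-3/2})$. ∎

## D Proof of Theorem 5

Here $\tilde O$ hides powers of $\log m$, and all bounds hold with probability tending to one. Condition on $Vx$ and $v$, whose squared norms are $m+\tilde O(\sqrt m)$. Up to a term that training does not change,

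$$f=m^{-1/2}\sum_i\chi_i\langle y_i,F(z_i)\rangle.$$

Initially the pairs $(z_i,y_i)$ are independent Gaussian vectors.

**Reduction to swaps.** A step moves the selected pairs by $\tilde O(m^{-1/2})$ and leaves the others fixed. So only $\tilde O(\sqrt m)$ experts ever change status, all with scores $\tau+\tilde O(m^{-1/2})$. Every other pair returns to within $\tilde O(1/m)$ of its initial value. Consequently,

$$f(\theta_3;x)-f(\theta_1;x)=\frac{\gamma(\tau)}{\lambda\gamma'(\tau)}\,m^{-1/2}\sum_i(\chi_{3,i}-\chi_{1,i})\,d_i+o(1),$$

where $d_i=\lambda p^{-1/2}\gamma'(\tau)\langle y_i,\Psi(z_i^1,\dots,z_i^q)\rangle$ at initialization. The $d_i$ are independent of the initial scores. Their law converges, with all moments, to that of a symmetric variable $d\not\equiv0$.

Put $\xi_i=\sqrt m(z^0_{1,i}-\vartheta_1)$, where $\vartheta_1$ is the initial cut. Near the cut, a step with coefficient $c$ moves a selected expert by $cd_i+\tilde O(m^{-1/2})$ on this scale.

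Consider regions inside $|\xi|\le\tilde O(1)$ defined by a bounded number of inequalities $\xi+jd\gtrless a$, with $j\in\{-1,0,1\}$. Bernstein's inequality and a grid over the intercepts, as in Theorem 1, give

$$m^{-1/2}\sum_{(\xi_i,d_i)\in\text{region}}d_i^{\,n}=\varphi(\tau)\,\mathbb E\big[d^{\,n}\cdot\text{length of the section at }d\big]+o(1),\qquad n=0,1,$$

uniformly over such regions. Boundary strips of width $\tilde O(m^{-1/2})$ contain only $\tilde O(1)$ experts and can be ignored.

Define $\pi_n(a)=\mathbb E[d^{\,n}(d-a)_+]$ and $a_0=\pi_0(0)>0$.

**First step.** If the new cut is at $-a<0$, the selected set gains mass $a$ and loses mass $\pi_0(a)$, in units of $\varphi(\tau)\sqrt m$. The difference is strictly increasing in $a$. So the cut converges to $-a_1$, where $a_1=\pi_0(a_1)\in(0,a_0)$.

**Second step.** Suppose the final cut is at $-a\le-a_1$. For a given $d$, the selected set differs from the initial one in three ways:

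- Experts with $0<\xi<-d-a$ were expelled and remain outside. Their mass is $(-d-a)_+$.
- Experts with $-a_1<\xi<0$ entered and were then moved by $-d$. Those that remain have mass $a_1-(d-a+a_1)_++(d-a)_+$.
- Experts with $-a<\xi<-a_1$ enter without having moved. Their mass is $a-a_1$.

The net mass gained is

$$n(d)=a-(d-a+a_1)_++(d-a)_+-(-d-a)_+.$$

By symmetry, $\mathbb En(d)=a-\pi_0(a-a_1)$. This is strictly increasing, negative at $a_1$ and positive at $a_0$. So the cut converges to $-a_2$, where $a_2\in(a_1,a_0)$ is its zero. At that point,

$$\mathbb E[d\,n(d)]=2\pi_1(a_2)-\pi_1(a_2-a_1).$$

The function $\pi_1$ is $a_0$-Lipschitz on $[0,\infty)$. Cauchy–Schwarz and $\mathbb P(d>0)\le1/2$ give $\pi_1(0)\ge2a_0^2$. Therefore

$$\mathbb E[d\,n(d)]\ge\pi_1(a_2)-a_0a_1\ge a_0(2a_0-a_2-a_1)>0.$$

The limit in Theorem 5 is this number times $\varphi(\tau)\gamma(\tau)/(\lambda\gamma'(\tau))$, which is nonzero. ∎

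## E Renormalized gates

Let $\gamma>0$. In each layer, divide $a$ by

$$\mathcal Z=\frac{\sum_i\chi_i\gamma(z^0_i)}{m\,\mathbb E[I\gamma(u^0)]},$$

and backpropagate through $\mathcal Z$. Add $\mathcal Z_s\ge1/2$ to Assumption 2. Below, $a$ denotes the activations before division.

Eqs. (13) and (16) and the law of large numbers give $\mathcal Z_t=1+O(m^{-1/2})$. The count used for $T_3$ gives $\bar{\mathcal Z}_t=1+O(\epsilon_l)$.

In the forward pass, $a_t-\bar a_t$ is replaced by

$$\mathcal Z_t^{-1}(a_t-\bar a_t)+(\mathcal Z_t^{-1}-\bar{\mathcal Z}_t^{-1})\,\bar a_t.$$

As for $T_3$, independence gives $m^{-1/2}Y^T\bar a^r_t=O(1)$. So Eqs. (10) and (17) are unchanged.

In the backward pass, $b$ is divided by $\mathcal Z$, and $b^0_i$ gains a term $O(|\langle y,a\rangle|/m)$. Cauchy–Schwarz shows that $b=O(\sqrt m)$ still holds. The sum $\langle\hat y,\hat\chi F(u)\rangle$ has independent centered terms, and $\|a-\hat\chi F(u)\|_1\lesssim\sqrt m$. Hence $|\langle y,a\rangle|\lesssim\sqrt m(1+\|y-\hat y\|)$, and every entry of $b$ changes by $O(m^{-1/2}(1+\|y-\hat y\|))$.

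This preserves the bound on $\|b_s\|_\infty$, Eq. (16), and the comparison $b^0_{s,i}=b^\circ_{s,i}+O(\epsilon)$. These are the only other places where the proof uses the form of $b$, so Theorem 2 holds with the same kernel. ∎
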